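# Cycles of every length from 3 to a constant fraction of $2^n$ for the plain Newton-min algorithm with a symmetric positive definite matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** The plain Newton-min algorithm is the undamped semismooth Newton method for the linear complementarity problem $0\le x\perp(Mx+q)\ge0$. Ben Gharbia and Gilbert showed that, for each $p\in\{3,\dots,n\}$, it has a cycle of length $p$ for some P-matrix of order $n$. We prove that, for every $n\ge3202$, a single symmetric positive definite matrix of order $n$, with condition number less than $100$, produces cycles of all the lengths $p\in\{3,\dots,2^{n-3200}\}$. The length is selected by moving $q$ along a straight line, and the algorithm is started from a suitable fixed index set. With a P-matrix, no cycle has length $2$ or length at least $2^n$, so this range is optimal up to a constant factor in its upper end. For the same matrix and another $q$, the algorithm converges after more than $2^{n-3200}$ iterations.

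**Key-words:** cycle length, linear complementarity problem, Newton-min algorithm, P-matrix, primal-dual active set method, shift register, symmetric positive definite matrix.

## 1 Introduction

Given a real matrix $M$ of order $n$ and a vector $q\in\mathbb R^n$, the linear complementarity problem asks for an $x\in\mathbb R^n$ such that
$$\mathrm{LC}(M,q):\qquad x\ge0,\qquad Mx+q\ge0,\qquad x^\top(Mx+q)=0 .$$
It has exactly one solution for every $q$ if and only if $M$ is a P-matrix, which means that its principal minors are positive [7]. Symmetric positive definite matrices are P-matrices. For them, the problem expresses the optimality conditions of a strictly convex quadratic program on the nonnegative orthant.

A *node* is a point $x$ such that $x_i(Mx+q)_i=0$ for all $i$. A problem with a P-matrix has at most $2^n$ nodes. The plain Newton-min algorithm applies Newton's method, with unit stepsize, to the equation $\min(x,Mx+q)=0$. It moves from node to node, so it either reaches the solution or cycles. Our subject is the set of possible cycle lengths.

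A form of the algorithm appears in the work of Aganagić [1, 1984]. Hintermüller, Ito, and Kunisch [13, 2003] identified it with the primal-dual active set strategy, and Kanzow [15, 2004] bounded its number of iterations by $n$ for M-matrices. The closest work to ours is that of Ben Gharbia and Gilbert [3, 2009]. They proved that a P-matrix allows no cycle of length $2$, and that each length $p\in\{3,\dots,n\}$ occurs for some P-matrix of order $n$ [3, lemma 4.3 and proposition 3.7]. Their matrices are nonsymmetric and depend on $p$. They later characterized P-matricity by the absence of 2-cycles [4, 2013], [5, 2019]. Cycles with symmetric positive definite data of order $3$ were given by Curtis, Han, and Robinson [8, 2015] and, for a related piecewise linear system, by Armijo, Bello-Cruz, and Haeser [2, 2022]. Placing examples from [3] along a block diagonal yields least common multiples of their lengths, but these are bounded by Landau's function, which is $2^{o(n)}$.

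Exponentially long *convergent* runs are known in neighbouring settings. Schurr and Szabó [17, 2005] obtained them for the same exchange rule on abstract acyclic orientations of the cube. For policy iteration, which is Newton's method on Bellman's equation, they were obtained by Fearnley [9, 2010] and, with two actions per state, by Zhong and Ye [18, 2026]. These decision processes spend several variables on each bit of a binary counter. To come within a constant factor of $2^n$, one can afford only one variable per bit and a bounded number of further variables.

We show that this can be done, with a prescribed cycle length. For $n\ge3202$, we construct one symmetric matrix of order $n$, with eigenvalues in $(1/10,10)$, for which every length $p\in\{3,\dots,2^{n-3200}\}$ occurs for a suitable $q$ and starting node (proposition 5.3). Consequently, the least order in which a cycle of length $p\ge3$ exists is $\log_2p+O(1)$, both for P-matrices and for well conditioned symmetric positive definite matrices. The upper bound provided by [3] is $p$. Our result is an asymptotic one: the constant $3200$ has not been optimized, and our range contains $\{3,\dots,n\}$ only when $n\ge3212$.

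Section 2 states the algorithm and fixes the notation. Section 3 describes a machine with eleven instructions, whose period is a constant fraction of its number of configurations. Section 4 introduces two families of symmetric matrices, which serve as the memory and the control unit of that machine. They are assembled in section 5, where the main result is proved. Section 6 lists some remaining questions.

## 2 The algorithm

Let $M$ be a P-matrix. For $I\subset\{1,\dots,n\}$, the *node of $I$* is the unique point $x(I)$ satisfying
$$x_i=0\quad(i\notin I)\qquad\text{and}\qquad(Mx+q)_i=0\quad(i\in I).$$

**Algorithm 2.1 (plain Newton-min)** Starting from $x\in\mathbb R^n$, repeat the following.

1. Stop if $x$ solves $\mathrm{LC}(M,q)$.
2. Set $z:=x-(Mx+q)$. Take a set $I^+$ that contains every $i$ with $z_i>0$ and no $i$ with $z_i<0$.
3. Replace $x$ by $x(I^+)$.

If the vector $z$ computed at $x(I)$ has no zero component, then $I^+$ is uniquely determined. We then write $I\to I^+$ and speak of a *strict step*. All the steps in this paper are strict, so the treatment of ties plays no role. Since $x(I)$ depends continuously on $(M,q)$, a strict step persists under small perturbations of the data.

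**Lemma 2.2 (strict steps)** *Let $M$ be a P-matrix.*

*(a) If $I\to I^+$, then $x(I)$ solves $\mathrm{LC}(M,q)$ if and only if $I^+=I$.*

*(b) If $I^0\to I^1\to\dots\to I^p=I^0$, with $p\ge2$ and $I^t\ne I^0$ for $0<t<p$, then algorithm 2.1 started at $x(I^0)$ cycles through exactly $p$ distinct nodes.*

Proof. At $x(I)$, we have $z_i=x_i$ for $i\in I$ and $z_i=-(Mx+q)_i$ for $i\notin I$. This gives (a). In (b), each set determines the next one and the least period is $p$, so $I^0,\dots,I^{p-1}$ are distinct. The node $x(I^t)$ also determines $I^{t+1}$, so the nodes are distinct. By (a), none of them is the solution. □

We write $\mathrm{Id}$ for an identity matrix, $\mathbf 1$ for a vector of ones, and $\oplus$ for addition modulo $2$. In a binary word, $0^k$ and $1^k$ denote $k$ repetitions of a letter.

## 3 A machine with a long period

This section is purely combinatorial. The machine described here accesses its memory only in ways that a complementarity problem can reproduce with one variable per bit.

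It has two registers. The first one, whose size is tied to a power of two, holds a circulating counter. The beginning of the counter is located by a marker of logarithmic length, as in the synchronizing codes of E. N. Gilbert [10]. The second register allows us to treat all dimensions. It is turned into a linear recurrence of maximal period [11] by the pole placement argument of control theory [14].

**Example 3.1** Let $\ell\ge2$ and
$$N:=2^\ell,\qquad L:=N+1,\qquad d:=N-\ell,\qquad 1\le m\le N-3 .$$
The *marker* is the word $\mu:=01^\ell$. The parameters of the machine are a binary word $w^*$ of length $d$, an integer $j\in\{1,\dots,L\}$, and bits $u_1,\dots,u_L$.

The machine writes two sequences of bits $(a_t)$ and $(b_t)$. Its *configuration* at time $t$ consists of the next instruction to execute and of
$$W_t:=a_{t-N}\cdots a_{t-1}a_t,\qquad \xi_t:=(b_t,b_{t-1},\dots,b_{t-m})\in\mathbb F_2^{m+1}.$$
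Between the times $t$ and $t+1$, the instruction acts as follows.

1. It reads the bits $r:=a_{t-N}$ and $o:=c^\top\xi_t$, where $c:=\big(\binom m0,\dots,\binom mm\big)\bmod 2$.
2. It writes $a_{t+1}$ according to the table below. It writes $b_{t+1}:=o$, except that FEED$_1$ writes $b_{t+1}:=o\oplus1$.
3. It finds the length $\lambda$ of the longest common suffix of $W_{t+1}$ and its reference word, and selects the next instruction.

| instruction | $a_{t+1}$ | reference word | next instruction (first applicable case) |
|---|---|---|---|
| READ | $1$ | empty | ZERO if $o=0$; else FEED$_{u_1}$ |
| ZERO | $0$ | $0^L$ | ONE if $\lambda=L$; else ZERO |
| FEED$_0$, FEED$_1$ | $0$ | $0^L$ | ONE if $\lambda=L$; else FEED$_{u_{\lambda+1}}$ |
| ONE | $1$ | $\mu$ | ADD if $\lambda=\ell+1$; else ONE |
| ADD | $1-r$ | empty | ADD if $r=1$; else RUN |
| RUN | $r$ | $\mu$ | COPY if $r=0$; KEEP if $\lambda=\ell+1$; else RUN |
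| COPY | $r$ | $w^*\mu$ | WAIT if $\lambda=L$; ADD if $\lambda>\ell$; else COPY |
| KEEP | $r$ | $w^*\mu$ | WAIT if $\lambda=L$; FILL if $\lambda>\ell$; else KEEP |
| FILL | $1$ | empty | FILL if $r=0$; else COPY |
| WAIT | $0$ | $0^j$ | READ if $\lambda=j$; else WAIT |

□

We first examine the five instructions ADD, RUN, COPY, KEEP, and FILL, which form the counter.

**Lemma 3.2 (the counter)** *For every $\nu\in\{1,\dots,2^{d-1}\}$, there is a word $w^*$ with the following property. If $W=0^d\mu$ and the next instruction is ADD, then the machine executes exactly $\nu L$ counter instructions, after which $W=w^*\mu$ and the next instruction is WAIT.*

Proof. Give a word $w=w_1\cdots w_d$ the value $\sum_i2^{i-1}w_i$. Call a word *clean* if $\mu$ does not occur in it. An occurrence of $\mu$ in a word of length $d$ has fewer than $N$ possible positions, and each position accounts for $2^{d-\ell-1}=2^{d-1}/N$ words. Hence more than $2^{d-1}$ words of length $d$ are clean.

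Define a sequence $w^0=0^d,w^1,\dots$ by the following two rules, stopping when $1^d$ is reached.

(A) A clean term $w=1^k0\,\omega$ is followed by $w'=0^k1\,\omega$, whose value is larger by one. The word $\omega$ is clean. So, if $w'$ is not clean, then $k\ge1$, $\omega$ begins with $1^{\ell-1}$, and the only occurrence of $\mu$ in $w'$ starts at position $k$.

(B) Such a nonclean term $w=0^k1\,\omega$ is followed by $w'=1^{k+1}\omega$, which is clean and has a larger value. A word of intermediate value has the form $\omega'1\,\omega$, where $\omega'$ has length $k$ and contains a $0$. It is therefore not clean.

The sequence is strictly increasing and skips no clean word, so it has more than $2^{d-1}$ terms. Take $w^*:=w^\nu$.

Suppose now that $W=w\mu$, with $w=w^i$ and $i<\nu$, and that the next instruction is ADD if $w$ is clean and FILL otherwise. We claim that the following $L$ steps produce $W=w'\mu$, where $w'=w^{i+1}$, and that the next instruction is then WAIT if $w'=w^*$, and otherwise ADD or FILL according as $w'$ is clean or not. The lemma follows from this claim by induction.

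Each step deletes the first letter $r$ of $W$ and appends one letter. Since $\mu$ has its only $0$ in first position, the occurrences of $\mu$ in $\mu w'\mu$ are the two displayed ones and those lying inside $w'$. Thus, while $w'\mu$ is being appended, $W$ ends with $\mu$ only at the last step and when an occurrence inside $w'$ has just been completed. Note also that, for RUN, COPY, and KEEP, we have $\lambda>\ell$ exactly when $W$ ends with $\mu$.

In case (A), ADD turns $1^k0$ into $0^k1$ and hands over to RUN. If $w'$ is clean, RUN copies until it has copied a $0$, which happens at the latest with the first letter of $\mu$. Then COPY copies up to the $L$th step. If $w'$ is not clean, RUN copies $\ell-1\ge1$ ones and detects the occurrence of $\mu$ in $w'$. Then KEEP copies up to the $L$th step.

In case (B), FILL turns $0^k1$ into $1^{k+1}$, and COPY copies up to the $L$th step because $w'$ is clean. In all cases, the table gives the announced next instruction. □

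**Lemma 3.3 (long period)** *The parameters of example 3.1 can be chosen so that the machine has a periodic sequence of configurations with least period $T>2^{N+m-2}$.*

Proof. Choose $w^*$ by lemma 3.2, for some $\nu$. Call *round* the steps from one READ up to, and excluding, the next one. A round consists of:

- one READ;
- either $L$ instructions ZERO, or the instructions FEED$_{u_1},\dots,$ FEED$_{u_L}$, according as READ has read $o=0$ or $o=1$ (indeed, $\lambda=i$ once the $i$th zero has been written);
- $\ell$ instructions ONE, which leave $W=0^d\mu$;
- $\nu L$ counter instructions;
- $j$ instructions WAIT.

Hence all rounds end with the same word $W$ and have the same length
$$R=1+L+\ell+\nu L+j .$$
As $\nu$ and $j$ vary, $R$ takes $2^{d-1}L>2^{N-1}$ consecutive positive values.

Let $U$ be the matrix over $\mathbb F_2$ that inserts $c^\top\xi$ in front of $\xi$ and deletes its last component, and let $e^1$ be the first basis vector. The instruction FEED$_1$ maps $\xi$ to $U\xi+e^1$, and all the others map it to $U\xi$. The matrix $U$ is invertible because the last component of $c$ is $1$. Its powers are nonzero elements of the algebra $\mathbb F_2[U]$, which has at most $2^{m+1}$ elements. Its multiplicative order is therefore less than $2^{m+1}\le2^{N-2}$. Among the $2^{N-2}$ largest possible values of $R$, we can thus fix one such that
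$$R>2^{N-2}\qquad\text{and}\qquad U^R=U .$$
A round then maps $\xi$ to $G\xi$, where
$$G:=U+\hat u\,c^\top,\qquad \hat u:=\sum_{i=1}^Lu_i\,U^{R-i-1}e^1 .$$
The vectors $e^1,Ue^1,\dots,U^me^1$ form a triangular basis, $U$ is invertible, and $L\ge m+1$. Hence the bits $u_i$ can give $\hat u$ any value in $\mathbb F_2^{m+1}$.

The characteristic polynomial of $G$, in the indeterminate $Z$, is
$$\det(Z\,\mathrm{Id}-U)-c^\top\mathrm{adj}(Z\,\mathrm{Id}-U)\,\hat u .$$
The second term is linear in $\hat u$ and has degree at most $m$. If it vanishes, the formal expansion $(Z\,\mathrm{Id}-U)^{-1}=\sum_{i\ge0}U^iZ^{-i-1}$ shows that $c^\top U^i\hat u=0$ for all $i\geq 0$. For $0\le i\le m$, these bits are the components of $U^{m+1}\hat u$, so $\hat u=0$. By a dimension count, $G$ can therefore be given any monic characteristic polynomial of degree $m+1$.

Take the minimal polynomial of a generator of the multiplicative group of $\mathbb F_{2^{m+1}}$. Then $G$ is similar to the multiplication by that generator, and every nonzero vector has least period $2^{m+1}-1$ under $G$. Start the machine at READ, with $\xi\ne0$ and with the word $W$ that ends every round. The configurations are periodic. Since READ occurs once per round, their least period is $T=R\,(2^{m+1}-1)>2^{N+m-2}$. □

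From now on we fix this periodic run and index it by $t\in\mathbb Z$. We need to describe it by affine inequalities.

The *state* $s_t$ is the triple formed of the instruction executed between $t-1$ and $t$ and of the bits $r$ and $o$ that it read. There are $44$ such triples. The state determines the bits just written, which we denote by $a_t=a(s_t)$ and $b_t=b(s_t)$. Let $\lambda_t$ be the length of the longest common suffix of $W_t$ and the reference word of the instruction in $s_t$. With $\mathrm{next}$ denoting the last column of the table,
$$s_{t+1}=\big(\mathrm{next}(s_t,\lambda_t),\ a_{t-N},\ c^\top\xi_t\big).\tag{3.1}$$
A *transition* is a pair of states equal to $(s_t,s_{t+1})$ for some $t$. Every instruction has at most three successors, so there are at most $44\cdot3\cdot4=528$ transitions.

Next, define the iterated differences
$$\begin{aligned}\alpha_0^t&:=a_t,&\alpha_i^t&:=\alpha_{i-1}^t\oplus\alpha_{i-1}^{t-1}&&(1\le i\le N),\\ \beta_0^t&:=b_t,&\beta_i^t&:=\beta_{i-1}^t\oplus\beta_{i-1}^{t-1}&&(1\le i\le m).\end{aligned}\tag{3.2}$$
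By induction, $\alpha_i^t=\bigoplus_{k=0}^i\binom ik a_{t-k}$, and likewise for $\beta_i^t$. These relations are triangular with unit diagonal. Since $N$ is a power of two, they give
$$\alpha_N^t=a_t\oplus a_{t-N}\qquad\text{and}\qquad\beta_m^t=c^\top\xi_t .\tag{3.3}$$
The *record* $\sigma^t$ is the real vector with components in $\{0,1\}$ formed of the indicator vector of $s_t$ (one component per state), of $\alpha^t$, and of $\beta^t$.

**Lemma 3.4 (affine tests)** *The records $\sigma^0,\dots,\sigma^{T-1}$ are distinct. For each transition $\kappa$, there is an affine function $\theta_\kappa$ with rational coefficients such that $\theta_\kappa(\sigma^t)>0$ if $(s_t,s_{t+1})=\kappa$, and $\theta_\kappa(\sigma^t)<0$ otherwise.*

Proof. By triangularity, $\sigma^t$ determines $s_t$, $W_t$, and $\xi_t$, hence the configuration at time $t$. This proves the first claim.

For the second, we use the standard representation of a decision list by a threshold function. Let $\kappa=(s,s')$, and let $\rho_{k-1}\cdots\rho_0$, with $0\le k\le L$, be the reference word of the instruction in $s$. For $i<k$, let $\Delta_i$ be the affine function $\alpha_i$ or $1-\alpha_i$, according as $\bigoplus_{l=0}^i\binom il\rho_l$ is $0$ or $1$. Set $\Delta_k:=1$. If $s_t=s$, triangularity shows that $\lambda_t$ is the least $i$ with $\Delta_i(\sigma^t)=1$. Put
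$$\theta':=\sum_{i=0}^k\pm\,2^{-i}\Delta_i ,$$
with a plus sign exactly when $\mathrm{next}(s,i)$ is the instruction in $s'$. At a record, $|\theta'|<2$ and $\theta'$ has the sign of its first nonzero term.

Let $r'$ and $o'$ be the bits in $s'$. Let $\theta''$ count the violated conditions among
$$s_t=s,\qquad\alpha_N^t=a(s)\oplus r',\qquad\beta_m^t=o' .$$
Each condition prescribes one component of the record, so $\theta''$ is affine. By (3.1) and (3.3), $\theta_\kappa:=\theta'-2\theta''$ has the required signs. □

## 4 Two families of symmetric matrices

The first family carries out the recurrence (3.2). It is close to the identity but, after a diagonal scaling, it is also close to the triangular matrix of Murty [16].

**Example 4.1** For $k\ge1$ and $\varepsilon>0$, let $B_k$ be the symmetric matrix of order $k$ with
$$(B_k)_{ii}=1,\qquad(B_k)_{il}=2\varepsilon^{|i-l|}\quad(i\ne l),$$
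and let $\zeta_k:=(1,\varepsilon,\dots,\varepsilon^{k-1})$. As $\varepsilon\to0$, $B_k$ tends to $\mathrm{Id}$. □

**Lemma 4.2 (register)** *Let $\alpha_0\in\{0,1\}$ and $I\subset\{1,\dots,k\}$. Set $\alpha_i:=1-\alpha_{i-1}$ if $i\in I$, and $\alpha_i:=\alpha_{i-1}$ otherwise. For small $\varepsilon>0$, problem $\mathrm{LC}(B_k,(1-2\alpha_0)\zeta_k)$ has the strict step*
$$I\to\{i:\alpha_{i-1}=1\}.$$
*Moreover, the node $y$ of $I$ satisfies*
$$\lim_{\varepsilon\to0}\Big(\alpha_0-\sum_{l=1}^i\varepsilon^{1-l}y_l\Big)=\alpha_i\qquad(0\le i\le k).$$

Proof. Let $D:=\mathrm{Diag}(\zeta_k)$. Then $D^{-1}y$ is the node of $I$ for $\mathrm{LC}(D^{-1}B_kD,(1-2\alpha_0)\mathbf 1)$, and this scaling does not change the signs of $z$. The entries of $D^{-1}B_kD$ are $2$ below the diagonal, $1$ on it, and $2\varepsilon^{2(l-i)}$ above it. Its limit is thus a lower triangular P-matrix. By continuity, it suffices to study the node $\hat y$ and the vector $\hat z$ of the limit problem.

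Put $\hat\alpha_i:=\alpha_0-\sum_{l\le i}\hat y_l$. Then
$$\hat z_i=2\alpha_0-1-2\sum_{l<i}\hat y_l=2\hat\alpha_{i-1}-1 .$$
If $i\notin I$, then $\hat y_i=0$ and $\hat\alpha_i=\hat\alpha_{i-1}$. If $i\in I$, then $\hat y_i=\hat z_i$ and $\hat\alpha_i=1-\hat\alpha_{i-1}$. Therefore $\hat\alpha_i=\alpha_i$ and $\hat z_i=2\alpha_{i-1}-1\in\{-1,1\}$ for all $i$. □

The second family attaches a control unit to a symmetric problem. The unit has to set the vector $q$ of that problem and to react to affine functions of its nodes. In a symmetric matrix these two couplings are transposes of each other, whereas we need to choose them independently. We achieve this by doubling the variables of the unit, a symmetrization of the kind used by Cherkaev and Gibiansky [6] for non-self-adjoint linear equations. The use of a three-phase clock to orient signals through symmetric couplings is familiar from parametron circuits [12].

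**Example 4.3** The *phases* $0,\dots,4$ are the vertices of the directed graph with the eight arcs
$$(0,1),\quad(1,2),\quad(2,3),\quad(3,1),\quad(1,4),\quad(2,4),\quad(3,4),\quad(4,0).$$
It has no loop and no pair of opposite arcs. Let $\mathcal C$ be a set of at most $530$ *cells*. Define the layers
$$V_0:=\{0\},\qquad V_4:=\{4\},\qquad V_\phi:=\{\phi\}\cup(\{\phi\}\times\mathcal C)\quad(\phi=1,2,3).$$
Their union $V$ has at most $1595$ elements. Let $h\in\mathbb R^V$ be equal to $1$ on the five phases and to $10^{-3}$ elsewhere. Let $A\in\mathbb R^{V\times V}$ have the entries
$$A_{v\phi}=h_v\qquad\text{if $(\phi,\phi')$ is an arc and $v\in V_{\phi'}$},$$
and zeros elsewhere. Set $S:=A-A^\top$ and $K:=\mathrm{Id}+S$.

Take a symmetric positive definite matrix $B$ of order $k$, affine maps $g:\mathbb R^V\to\mathbb R^k$ and $f:\mathbb R^V\times\mathbb R^k\to\mathbb R^V$, and $\delta>0$. For $X=(x,x',Y)\in\mathbb R^V\times\mathbb R^V\times\mathbb R^k$, put
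$$Q(X):=x^\top x'+\tfrac12\big\|Kx+h-x'-\delta^3f(x,Y/\delta^2)\big\|_2^2+\tfrac12Y^\top BY+\delta^2\,Y^\top g(x).$$
The symmetric matrix $M$, of order $2|V|+k$, and the vector $q$ are defined by $\nabla Q(X)=MX+q$. □

Note that $M$ does not depend on the constant term of $f$, and that $q$ depends affinely on it.

**Lemma 4.4 (spectrum)** *In example 4.3, $M$ tends to $\mathrm{Diag}(H,B)$ as $\delta\to0$, where $H$ is a symmetric matrix with eigenvalues in $(1/10,10)$.*

Proof. Since $S$ is skew-symmetric,
$$x^\top x'+\tfrac12\|Kx-x'\|_2^2=\tfrac12\|x\|_2^2+\tfrac12\|x'-Sx\|_2^2 .$$
Let $H$ be the Hessian of this function. The convergence of $M$ is clear from the formula for $Q$. By the singular value decomposition of $S$, $H$ is orthogonally similar to a direct sum of blocks
$$\begin{pmatrix}1+\varsigma^2&-\varsigma\\-\varsigma&1\end{pmatrix},$$
where $\varsigma$ runs over the singular values of $S$. The nonzero singular values of a real skew-symmetric matrix come in pairs, and $A$ and $A^\top$ have disjoint supports. With the Frobenius norm, we get
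$$\varsigma^2\le\tfrac12\|S\|_F^2=\|A\|_F^2=8+4\cdot10^{-6}|\mathcal C|<8.1 .$$
Each block has determinant $1$ and a positive trace less than $10+1/10$. Its eigenvalues therefore lie in $(1/10,10)$. □

A *marking* is either the empty set or a set $J$ with $\phi\in J\subset V_\phi$ for some phase $\phi$, called the phase of $J$. In the latter case, $\mathrm{Succ}(J)$ is the union of the layers $V_{\phi'}$ such that $(\phi,\phi')$ is an arc. We set $\mathrm{Succ}(\varnothing):=\varnothing$. For a marking $J$ and $I\subset\{1,\dots,k\}$, we denote by $[J,I]$ the set of the indices of the variables
$$x_v\ \ (v\in J),\qquad x'_v\ \ (v\notin J),\qquad Y_i\ \ (i\in I).$$

**Lemma 4.5 (controlled step)** *In example 4.3, fix $B$, $f$, $g$, a marking $J$, and a set $I\subset\{1,\dots,k\}$. Let $\bar x$ be equal to $-h$ on $J$ and to $0$ elsewhere. Let $\bar y$ be the node of $I$ for $\mathrm{LC}(B,g(\bar x))$, and let $\bar f:=f(\bar x,\bar y)$. Assume that*

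*(i) $I\to I^+$ is a strict step for $\mathrm{LC}(B,g(\bar x))$;*

*(ii) $\bar f_v\ne0$ for all $v\in\mathrm{Succ}(J)$;*

*(iii) $\bar f_\phi=0$ if $J$ is nonempty and has phase $\phi$;*

*(iv) $J^+:=\{v\in\mathrm{Succ}(J):\bar f_v>0\}$ is a marking.*

*Then, for small $\delta>0$, $[J,I]\to[J^+,I^+]$ is a strict step for $\mathrm{LC}(M,q)$.*

Proof. We first approximate the node of $[J,I]$. Put $\tilde h:=h-\delta^3\bar f$. Let $\tilde x$ be equal to $-\tilde h$ on $J$ and to $0$ elsewhere, and let
$$\tilde x':=K\tilde x+\tilde h,\qquad\tilde X:=(\tilde x,\tilde x',\delta^2\bar y).$$
Since $J$ lies in one layer, $K_{JJ}=\mathrm{Id}$ and so $\tilde x'_J=0$. Thus $\tilde X$ vanishes outside $[J,I]$. At $\tilde X$, the vector inside the norm in $Q$ is
$$\varrho=\delta^3\big(\bar f-f(\tilde x,\bar y)\big)=O(\delta^6).$$
Denoting by $f_x$, $f_y$, and $g_x$ the constant Jacobians of $f$ and $g$, we obtain
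$$\begin{aligned}
\nabla_xQ(\tilde X)&=\tilde x'+(K-\delta^3f_x)^\top\varrho+\delta^4g_x^\top\bar y&&=\tilde x'+O(\delta^4),\\
\nabla_{x'}Q(\tilde X)&=\tilde x-\varrho&&=\tilde x+O(\delta^6),\\
\nabla_YQ(\tilde X)&=\delta^2\big(B\bar y+g(\tilde x)\big)-\delta f_y^\top\varrho&&=\delta^2\big(B\bar y+g(\bar x)\big)+O(\delta^5).
\end{aligned}$$
The components of $M\tilde X+q$ with indices in $[J,I]$ are therefore $O(\delta^4)$. By lemma 4.4, $M$ and the inverses of its principal submatrices stay bounded as $\delta\to0$. Hence the node $X$ of $[J,I]$ is $\tilde X+O(\delta^4)$, and
$$X-(MX+q)=\big(\tilde x-\tilde x',\ \tilde x'-\tilde x,\ \delta^2\bar z\big)+O(\delta^4),\tag{4.1}$$
where $\bar z:=\bar y-B\bar y-g(\bar x)$. By (i), $\bar z$ is positive on $I^+$ and negative elsewhere.

It remains to find the signs of $\tilde x-\tilde x'$. For $v\in J$, we have $\tilde x_v-\tilde x'_v=-h_v+O(\delta^3)$. For $v\notin J$,
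$$\tilde x_v-\tilde x'_v=-\tilde h_v+\sum_{u\in J}A_{vu}\tilde h_u-\sum_{u\in J}A_{uv}\tilde h_u .$$

- If $v\notin\mathrm{Succ}(J)$, the first sum vanishes and the second one is nonnegative for small $\delta$. So $\tilde x_v-\tilde x'_v\le-h_v+O(\delta^3)$.
- If $v\in\mathrm{Succ}(J)$, the first sum is $h_v\tilde h_\phi$, which equals $h_v$ by (iii). The second one vanishes, because there are no opposite arcs. So $\tilde x_v-\tilde x'_v=\delta^3\bar f_v$.

By (ii), the remainder in (4.1) affects no sign when $\delta$ is small. The first block is positive exactly on $J^+$, the second exactly outside $J^+$, and the third exactly on $I^+$. No component vanishes. □

## 5 Cycles of all lengths up to $2^{n-3200}$

We now program the control unit. After a first step in phase $0$, it turns through the phases $1,2,3$ while following the run of section 3. Two additional cells compare a linear function of the record with a number $\gamma$. When they detect equality, the unit goes to phase $4$, which restores the initial content of both registers in a single step. The number $\gamma$ enters only the vector $q$.

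**Example 5.1** Consider the run of period $T$ fixed in section 3. Let $\psi$ be a linear form on the space of records whose coefficients are distinct powers of two, $1,2,4,\dots$ By lemma 3.4, the integers $\psi_t:=\psi(\sigma^t)$, $0\le t<T$, are distinct. Let $\mathcal C$ consist of the transitions and of two cells $+$ and $-$, to which we assign the functions
$$\theta_\pm:=\tfrac12\pm(\psi-\gamma),\qquad\gamma\in\{\psi_0,\dots,\psi_{T-1}\}.$$
Fix an integer $\Gamma$ larger than $|\theta_\kappa(\sigma^t)|$ for all $\kappa\in\mathcal C$, all $t$, and all these values of $\gamma$. None of these objects depends on $\varepsilon$ or $\delta$.

In example 4.3, take $k:=N+m$ and $B:=\mathrm{Diag}(B_N,B_m)$. The content of the registers at time $t$ is coded by the set
$$I^t:=\{i:1\le i\le N,\ \alpha_{i-1}^{t-1}=1\}\cup\{N+i:1\le i\le m,\ \beta_{i-1}^{t-1}=1\}.$$
Put $\chi_v:=-x_v/h_v$. At the point $\bar x$ of lemma 4.5, $\chi$ is the indicator vector of $J$. Define an affine map $\tilde\sigma(x,y)$, which will approximate the record, by its components
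$$\tilde\sigma_s:=[s=s_0]\,\chi_0+\sum_{\phi=1}^3\ \sum_{\text{transitions }\kappa=(\cdot,s)}\chi_{(\phi,\kappa)}\qquad(s\text{ a state}),$$
$$\tilde\alpha_i:=\sum_sa(s)\tilde\sigma_s-\sum_{l=1}^i\varepsilon^{1-l}y_l,\qquad\tilde\beta_i:=\sum_sb(s)\tilde\sigma_s-\sum_{l=1}^i\varepsilon^{1-l}y_{N+l}.$$
Here $[s=s_0]$ is $1$ if $s=s_0$ and $0$ otherwise.

Let $g^*\in\mathbb R^k$ be equal to $-1$ on $I^0$ and to $1$ elsewhere. Set
$$g^s:=\big((1-2a(s))\zeta_N,\ (1-2b(s))\zeta_m\big),\qquad g:=g^*+\sum_s\tilde\sigma_s\,(g^s-g^*).$$
The map $g$ depends only on $x$, as required. Finally, for $\phi\in\{1,2,3\}$, put
$$\eta_\phi:=\chi_{(\phi,+)}+\chi_{(\phi,-)}-\chi_\phi,\qquad\pi_\phi:=\chi_\phi-2\eta_\phi ,$$
and define $f$ by
$$f_0:=\chi_4,\qquad f_1:=\chi_0+\pi_3,\qquad f_2:=\pi_1,\qquad f_3:=\pi_2,\qquad f_4:=-\pi_1-\pi_2-\pi_3,$$
$$f_{(\phi,\kappa)}:=\theta_\kappa(\tilde\sigma)-\Gamma\,(\eta_1+\eta_2+\eta_3).$$
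We denote by $M$ and $q(\gamma)$ the resulting data. We denote by $q^\infty$ the vector obtained with $\gamma=\psi_{T-1}$ when $f_4$ is replaced by $f_4-2$. The matrix $M$ is the same in all these problems. □

**Lemma 5.2 (simulation)** *In example 5.1, there are rational numbers $\varepsilon,\delta>0$ for which the eigenvalues of $M$ lie in $(1/10,10)$ and algorithm 2.1, started at the node of $[\{0\},I^0]$, behaves as follows.*

*(a) For each $\tau\in\{0,\dots,T-1\}$, it cycles through exactly $\tau+3$ nodes on $\mathrm{LC}(M,q(\psi_\tau))$.*

*(b) It converges after more than $T$ iterations on $\mathrm{LC}(M,q^\infty)$.*

*All the steps are strict.*

Proof. We check that, for small $\varepsilon$, the assumptions of lemma 4.5 hold at finitely many pairs $(J,I)$, for finitely many maps $f$. We can then fix one rational $\varepsilon$ that suits all of them and puts the eigenvalues of $B$ in $(1/2,2)$. Lemmas 4.4 and 4.5 then provide one rational $\delta$ that suits all of them.

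(a) Let $\gamma=\psi_\tau$. For $t\ge1$, let $\phi_t\in\{1,2,3\}$ be congruent to $t$ modulo $3$. Define the markings
$$J^0:=\{0\},\qquad J^t:=\{\phi_t\}\cup\{(\phi_t,\kappa):\theta_\kappa(\sigma^{t-1})>0\}\quad(1\le t\le\tau+1).$$
For $t\ge1$, lemma 3.4 shows that $J^t$ involves exactly one transition, namely $(s_{t-1},s_t)$. Since $\psi_0,\dots,\psi_{T-1}$ are distinct integers, $J^t$ involves exactly one of the cells $\pm$ if $1\le t\le\tau$, and both if $t=\tau+1$. No number $\theta_\kappa(\sigma^t)$ is zero.

Consider the pair $(J^t,I^t)$, with $0\le t\le\tau+1$. At the corresponding point $\bar x$, we have $\tilde\sigma_s=[s=s_t]$, and so $g(\bar x)=g^{s_t}$. Apply lemma 4.2 to the two diagonal blocks of $B$. By (3.2) and the definition of $I^t$, the bits defined in that lemma are $\alpha_i^t$ for the first block and $\beta_i^t$ for the second. Therefore $I^t\to I^{t+1}$ is a strict step for small $\varepsilon$, and
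$$\tilde\sigma(\bar x,\bar y)\to\sigma^t\qquad\text{as }\varepsilon\to0 .$$
We now evaluate $\bar f$, for small $\varepsilon$.

- Case $t=0$. All the $\eta_\phi$ and $\pi_\phi$ vanish, and $\mathrm{Succ}(J^0)=V_1$. We have $\bar f_0=0$ and $\bar f_1=1$, and $\bar f_{(1,\kappa)}$ has the sign of $\theta_\kappa(\sigma^0)$. So $J^+=J^1$.
- Case $1\le t\le\tau$. All the $\eta_\phi$ vanish, $\pi_{\phi_t}=1$, and the other $\pi_\phi$ vanish. Here $\mathrm{Succ}(J^t)=V_{\phi_{t+1}}\cup\{4\}$. We have $\bar f_{\phi_t}=0$, $\bar f_{\phi_{t+1}}=1$, and $\bar f_4=-1$, and $\bar f_{(\phi_{t+1},\kappa)}$ has the sign of $\theta_\kappa(\sigma^t)$. So $J^+=J^{t+1}$.
- Case $t=\tau+1$. Now $\eta_{\phi_t}=1$ and $\pi_{\phi_t}=-1$, while the other $\eta_\phi$ and $\pi_\phi$ vanish. We have $\bar f_{\phi_t}=0$, $\bar f_{\phi_{t+1}}=-1$, and $\bar f_4=1$. By the choice of $\Gamma$, $\bar f_{(\phi_{t+1},\kappa)}<0$ for every cell. So $J^+=\{4\}$.

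Consider next the marking $\{4\}$. All the $\tilde\sigma_s$ vanish, so $g(\bar x)=g^*$. For $\mathrm{LC}(\mathrm{Id},g^*)$, the vector $z$ equals $-g^*$ at every point. Hence, for small $\varepsilon$,
$$I\to I^0\ \text{ is a strict step for }\mathrm{LC}(B,g^*),\text{ for every }I.\tag{5.1}$$
Moreover $\mathrm{Succ}(\{4\})=\{0\}$, $\bar f_4=0$, and $\bar f_0=1$. So $J^+=J^0$.

Lemma 4.5 thus yields
$$[J^0,I^0]\to[J^1,I^1]\to\dots\to[J^{\tau+1},I^{\tau+1}]\to[\{4\},I^{\tau+2}]\to[J^0,I^0].$$
Phase $0$ occurs only at the two ends of this chain of $\tau+3$ steps. Lemma 2.2(b) gives (a).

(b) Take $\tau=T-1$ and subtract $2$ from $f_4$. The cases $t\le\tau$ give the same steps as before. For $t=\tau+1=T$, we now have $\bar f_4=-1$, so $J^+=\varnothing$. For the empty marking, $g(\bar x)=g^*$ and $J^+=\varnothing$. With (5.1), we obtain
$$[J^0,I^0]\to\dots\to[J^T,I^T]\to[\varnothing,I^{T+1}]\to[\varnothing,I^0]\to[\varnothing,I^0].$$
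The marking changes at each of the first $T+1$ steps. By lemma 2.2(a), none of the first $T+1$ nodes is the solution, whereas the node of $[\varnothing,I^0]$ is. □

**Proposition 5.3 (cycles of all lengths)** *Let $n\ge3202$. There exist a rational symmetric matrix $M$ of order $n$ with eigenvalues in $(1/10,10)$, vectors $q^0,q^1,q^\infty\in\mathbb Q^n$, and a set $I^*\subset\{1,\dots,n\}$ with the following properties.*

*(a) For every $p\in\{3,\dots,2^{n-3200}\}$, there is an integer $\gamma$ such that algorithm 2.1, applied to $\mathrm{LC}(M,q^0+\gamma q^1)$ and started at the node of $I^*$, cycles through exactly $p$ distinct nodes.*

*(b) Applied to $\mathrm{LC}(M,q^\infty)$ and started at the node of $I^*$, algorithm 2.1 converges after more than $2^{n-3200}$ iterations.*

*No tie occurs in these runs, and their sequences of index sets are unchanged by sufficiently small perturbations of the matrix and of the vector.*

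Proof. Put $n':=n-3190\ge12$. Let $N$ be the power of two with $N<n'\le2N$, and let $m:=\min(n'-N,N-3)$. Then $N\ge8$, $1\le m\le N-3$, and
$$n'-3\le N+m\le n'.$$
Lemma 3.3 gives a run of period $T>2^{n'-5}>2^{n-3200}$. Example 5.1 and lemma 5.2 give rational data of order
$$2|V|+N+m\le3190+n'=n,$$
in which $q(\gamma)$ is an affine function of $\gamma$.

If this order is less than $n$, complete $M$ by an identity diagonal block and the vectors by ones. The added indices have $z_i=-1$ at every point, so they never enter an index set. Take $I^*:=[\{0\},I^0]$. Claim (a) is lemma 5.2(a) with $\tau=p-3$, and claim (b) is lemma 5.2(b). The last assertion holds because only finitely many steps are involved and all are strict. □

**Corollary 5.4 (least order of a $p$-cycle)** *For $p\ge3$, let $n_{\rm P}(p)$ be the least order of a P-matrix for which algorithm 2.1 has a cycle of $p$ distinct nodes, for some $q$. Define $n_{\rm S}(p)$ in the same way with symmetric positive definite matrices of condition number less than $100$. Then*
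$$\log_2p\;<\;n_{\rm P}(p)\;\le\;n_{\rm S}(p)\;\le\;\lceil\log_2p\rceil+3200 .$$
*For either class, the length of the longest cycle in order $n$ is $\Theta(2^n)$ as $n\to\infty$.*

Proof. With a P-matrix of order $n$, there are at most $2^n$ nodes. One of them is the solution, which lies on no cycle, so $p<2^n$. Symmetric positive definite matrices are P-matrices, which gives the second inequality. The third one is proposition 5.3 with $n=\lceil\log_2p\rceil+3200$. Finally, for $n\ge3202$, the length of the longest cycle lies between $2^{n-3200}$ and $2^n$. □

## 6 Perspective

Corollary 5.4 determines the least order of a $p$-cycle up to an additive constant. Nearly all of our constant comes from the control unit, which spends six variables on each transition of the machine. A more economical coding should reduce it considerably. Finding its best value, or the exact set of cycle lengths in small dimension, probably requires other ideas.

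A second question concerns precision. The matrix of proposition 5.3 is well conditioned, but the decisions of the algorithm rest on very small components of $z$. We have worked in exact arithmetic and have estimated neither the size of the rational data nor that of the admissible perturbations. It would be interesting to know how long a cycle can be when all the components of $z$ must exceed, in absolute value, a given fraction of $\|q\|$.
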